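\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\DeclareMathOperator{\sym}{sym}

\title{\LARGE\textbf{Symmetric Multipliers for Matrix Optimal Decay:\\
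A Short Proof of Soundness and Completeness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety specification often asks that a symmetric matrix depending on the
state remain positive semidefinite. Matrix optimal decay (MOD) enforces such a
specification through a barrier inequality with a free matrix multiplier.
Gessow, Wu, Ames, and Lopez proved that MOD is sound and complete: at a
boundary state, a multiplier exists exactly when the derivative of the matrix
is positive semidefinite on the kernel of the matrix. We give a shorter proof
under the same hypotheses. The multiplier comes from dividing each spectral
component of the derivative by a sum of two eigenvalues, as in the classical
solution of a Lyapunov equation. No block partition, case distinction,
generalized inverse, or sufficiently large constant is needed. The multiplier
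is also symmetric. Consequently, if every boundary state admits a strictly
inward control and the nominal controller is continuous, the MOD safety filter
restricted to symmetric multipliers is still continuous and still renders the
safe set forward invariant.
\end{abstract}

\section{Introduction}
Matrix control barrier functions (MCBFs)~\cite{ong} keep a state-dependent
matrix positive semidefinite by bounding its derivative from below by a decay
term. A fixed decay term can exclude safe controls. Scalar optimal decay
(SOD)~\cite{zeng,high} lets the safety filter rescale this term, but some
controls tangent to the boundary are rejected at every scale. Gessow, Wu, Ames,
and Lopez~\cite{mod} closed this gap with matrix optimal decay (MOD), in which
the scale is a matrix. Their main result~\cite[Thm.~1]{mod} says that, at a
boundary state, MOD accepts precisely the controls that meet the matrix tangent
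cone condition.

The proof in~\cite{mod} partitions the matrices along the kernel of the barrier.
One block of the multiplier cancels the off-diagonal coupling, and another is
taken large enough to dominate what is left. As noted there, the theorem also
follows from the non-strict projection lemma~\cite{meijer}. The underlying
linear algebra is older. Closely related facts are used to convexify quadratic
programs with equality constraints~\cite{faye}, and the generalized-inverse
solution of $\bA^\top\bX+\bX^\top\bA=\mathbf{B}$~\cite{braden,you} yields a
further proof. These general results allow an arbitrary coefficient matrix.

In this work, we use the fact that the coefficient in MOD is positive
semidefinite. On symmetric multipliers, the decay term then acts by scaling each
spectral component, and the scale factor vanishes only on the kernel. All other
components are removed by division, which proves the theorem in a few lines
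(Section~\ref{sec:main}). This way of solving a Lyapunov equation is classical.
For a singular coefficient, it is the formula for the symmetric logarithmic
derivative in quantum estimation~\cite{braunstein,liu}. Our contribution is to
apply it to MOD, where it both shortens the proof and shows that the multiplier
needs no skew part. The later sections draw consequences and are not used in
the main proof.

\section{Preliminaries}
\subsection{Notation}
We write $\mathbb{S}^p$ for the real symmetric $p\times p$ matrices, $\succeq$
and $\succ$ for the semidefinite and definite orders, and
$\sym(\bX)\triangleq\frac12(\bX+\bX^\top)$. The spectral and Frobenius norms are
$\|\cdot\|_2$ and $\|\cdot\|_F$. The class $\mathcal{K}^e$ consists of the
locally Lipschitz, strictly increasing functions $\alpha:\real\to\real$ with
$\alpha(0)=0$. One such $\alpha$ is fixed throughout.

\subsection{Matrix Control Barrier Functions}
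The setting is that of~\cite{mod}. The system is
$\dot\bx=\mathbf{f}(\bx)+\mathbf{g}(\bx)\bu$, with $\bx\in\real^n$,
$\bu\in\real^m$, and $\mathbf{f},\mathbf{g}$ smooth. A continuously
differentiable map $\bH:\real^n\to\mathbb{S}^p$ defines the safe set
\[
  \Cc\triangleq\{\bx\in\real^n\mid\bH(\bx)\succeq\bzero\},
\]
and the boundary $\mathcal{B}_H$ is the part of $\Cc$ where $\bH$ is singular.
The derivative of $\bH$ along the system is
$\dot\bH=\dot\bH(\bx,\bu)\in\mathbb{S}^p$, which is affine in $\bu$.

Let $\bv_1,\dots,\bv_p$ be orthonormal eigenvectors of $\bH(\bx)$ with
eigenvalues $\lambda_1,\dots,\lambda_p$. Put $\bP_i\triangleq\bv_i\bv_i^\top$
and $a_i\triangleq\alpha(\lambda_i)$. By definition, the MCBF decay matrix is
\begin{equation}\label{eq:A}
  \bA\triangleq\balpha(\bH)=\sum_i a_i\bP_i .
\end{equation}
Thus $\bA\bP_i=\bP_i\bA=a_i\bP_i$ and $\sum_i\bP_i=\bI$. On $\Cc$, each $a_i$ is
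nonnegative and vanishes exactly when $\lambda_i$ does.

\subsection{Optimal Decay}
A multiplier $\bOmega\in\real^{p\times p}$ \emph{certifies} the control $\bu$ at
$\bx$ if
\begin{equation}\label{eq:mod}
  \dot\bH+\bOmega^\top\bA+\bA\bOmega\succeq\bzero .
\end{equation}
This is the MOD condition, and SOD is the special case
$\bOmega=\frac{\omega}{2}\bI$ with $\omega\geq0$. The \emph{matrix tangent cone
condition} is
\begin{equation}\label{eq:cone}
  \bV_0^\top\dot\bH\bV_0\succeq\bzero ,
\end{equation}
where the columns of $\bV_0$ are an orthonormal basis of $\ker\bH$, so that
$\bV_0\bV_0^\top=\sum_{\lambda_i=0}\bP_i$. If $\bH$ is nonsingular, this sum is
zero and conditions on $\bV_0^\top\dot\bH\bV_0$ are vacuous. \emph{Soundness}
means that every certified control satisfies~\eqref{eq:cone}, and
\emph{completeness} is the converse.

\section{Symmetric Decay: Sound and Complete}\label{sec:main}
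\subsection{Soundness and Completeness}
For $\bx\in\mathcal{B}_H$, the equivalence below is exactly~\cite[Thm.~1]{mod}.

\begin{theorem}\label{thm:main}
Let $\bx\in\Cc$ and $\bu\in\real^m$. Some $\bOmega\in\real^{p\times p}$
satisfies~\eqref{eq:mod} if and only if~\eqref{eq:cone} holds. In that case one
may take the symmetric matrix
\begin{equation}\label{eq:omega}
  \bOmega_0\triangleq-\sum_{i,j:\;a_i+a_j>0}\frac{\bP_i\dot\bH\bP_j}{a_i+a_j}.
\end{equation}
\end{theorem}

\begin{proof}
($\Rightarrow$) Since $\bA\bV_0=\bzero$, multiplying~\eqref{eq:mod} by
$\bV_0^\top$ on the left and $\bV_0$ on the right gives~\eqref{eq:cone}.

($\Leftarrow$) Transposition swaps $i$ and $j$ in~\eqref{eq:omega}, so
$\bOmega_0$ is symmetric. The map $\bX\mapsto\bX\bA+\bA\bX$ multiplies
$\bP_i\dot\bH\bP_j$ by $a_i+a_j$. Hence the decay term of $\bOmega_0$ cancels
every term of $\dot\bH=\sum_{i,j}\bP_i\dot\bH\bP_j$ except those with
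$a_i=a_j=0$:
\begin{equation}\label{eq:identity}
  \dot\bH+\bOmega_0\bA+\bA\bOmega_0
  =\bV_0\big(\bV_0^\top\dot\bH\bV_0\big)\bV_0^\top .
\end{equation}
The right side is positive semidefinite by~\eqref{eq:cone}.
\end{proof}

\begin{example}
In~\cite[Ex.~1]{mod}, $\bH=\mathrm{diag}(0,\lambda)$ with $\lambda>0$, and
$\dot\bH=\left[\begin{smallmatrix}0&b\\b&c\end{smallmatrix}\right]$ with
$b\neq0$. SOD fails because $\det(\dot\bH+\omega\bA)=-b^2$ for every $\omega$.
Formula~\eqref{eq:omega} gives
$\bOmega_0=-\frac{1}{\alpha(\lambda)}
\left[\begin{smallmatrix}0&b\\b&c/2\end{smallmatrix}\right]$,
whose decay term is exactly $-\dot\bH$.
\end{example}

\subsection{Comparison with Earlier Proofs}
The soundness step is essentially that of~\cite{mod}, and the saving lies in
completeness. The block proof sets aside the case $\bH=\bzero$, computes the
decay term in partitioned form, chooses two blocks by different rules, takes a
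constant large enough, and transforms back. Here a single rule treats the
off-diagonal and positive blocks alike. Cancellation is exact, so nothing has to
be estimated. The only tool is the spectral decomposition that already
defines~$\bA$.

The closest alternative is to apply the solution formula of~\cite{braden}
(see also~\cite[Cor.~2.7]{you}) with~\eqref{eq:identity} as the target. This
gives $\bOmega=-\frac12\bA^{+}\dot\bH(\bI+\bV_0\bV_0^\top)$, where $\bA^+$ is the
Moore--Penrose inverse. That route is also short, and it does not need
$\bA\succeq\bzero$. It does rely on the pseudoinverse and on a correction factor
whose cross terms cancel against those of the transpose, and its multiplier is
generally not symmetric. Table~\ref{tab:proofs} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Routes to completeness.}\label{tab:proofs}
\footnotesize
\begin{tabular}{lll}
\toprule
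Route & Main device & Multiplier\\
\midrule
Blocks~\cite{mod} & cancel, then dominate & general\\
Projection~\cite{meijer} & general elimination lemma & general\\
Matrix equation~\cite{braden} & pseudoinverse, correction & general\\
Theorem~\ref{thm:main} & divide by $a_i+a_j$ & symmetric\\
\bottomrule
\end{tabular}
\end{table}

\section{Forward Invariance}
Continuity of the safety filter rests on strict certificates. To obtain them,
put $\bOmega_s\triangleq\bOmega_0+s\bI$. Identity~\eqref{eq:identity} holds at
every $\bx\in\Cc$ and for every $\bu$, so
\begin{equation}\label{eq:shift}
  \dot\bH+\bOmega_s\bA+\bA\bOmega_s
  =\bV_0\big(\bV_0^\top\dot\bH\bV_0\big)\bV_0^\top+2s\bA .
\end{equation}

\begin{corollary}\label{cor:strict}
If $\bx\in\Cc$ and $\bV_0^\top\dot\bH\bV_0\succ\bzero$, then $\bOmega_s$
satisfies~\eqref{eq:mod} strictly for every $s>0$.
\end{corollary}
\begin{proof}
Both terms on the right of~\eqref{eq:shift} are positive semidefinite. The
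quadratic form of the second vanishes only on $\ker\bH$, where that of the first
is positive definite.
\end{proof}

Let $\mathcal{M}$ be either $\real^{p\times p}$ or $\mathbb{S}^p$. Given a
continuous nominal controller $\bk_{\rm nom}$, a weight $\rho>0$, and a nominal
multiplier $\bOmega_d$, the safety filter solves
\begin{equation}\label{eq:sdp}
\begin{aligned}
  \min_{\bu\in\real^m,\;\bOmega\in\mathcal{M}}\;&
  \|\bu-\bk_{\rm nom}(\bx)\|^2+\rho\|\bOmega-\bOmega_d\|_F^2\\
  \text{s.t.}\quad&\dot\bH+\bOmega^\top\bA+\bA\bOmega\succeq\bzero .
\end{aligned}
\end{equation}

\begin{definition}[cf.~\cite{high,mod}]
We call $\Cc$ \emph{well-posed} when every $\bx\in\mathcal{B}_H$ admits a
strictly inward control, that is, one with $\bV_0^\top\dot\bH\bV_0\succ\bzero$.
\end{definition}

For $\mathcal{M}=\real^{p\times p}$, the next result is~\cite[Thm.~3]{mod}.
Beyond Corollary~\ref{cor:strict}, its proof consists of two standard arguments,
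which we include for completeness: continuity under Slater's condition
(cf.~\cite{ong}) and a matrix maximum principle (cf.~\cite{hamilton}).

\begin{theorem}\label{thm:filter}
Suppose $\Cc$ is well-posed. For either choice of $\mathcal{M}$,
problem~\eqref{eq:sdp} is strictly feasible on an open set
$\mathcal{E}\supseteq\Cc$. It has a unique, continuous minimizer
$(\bk(\bx),\bOmega(\bx))$ on $\mathcal{E}$, and the feedback $\bu=\bk(\bx)$
renders $\Cc$ forward invariant.
\end{theorem}

\begin{proof}
Write $\bz=(\bu,\bOmega)$ and let $J(\bx,\bz)$ be the cost. The constraint is
continuous in $(\bx,\bz)$ and affine in $\bz$. The set $\mathcal{E}$ of states
where it is strictly feasible is therefore open, and it contains $\Cc$ by
Corollary~\ref{cor:strict}. Strict convexity and coercivity of $J$ give a unique
minimizer $\bz^\star(\bx)$ on $\mathcal{E}$.

Let $\bx_\ell\to\bx\in\mathcal{E}$, and let $\bar\bz$ be strictly feasible at
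$\bx$. For $\tau\in(0,1]$, the point
$\bz_\tau=(1-\tau)\bz^\star(\bx)+\tau\bar\bz$ is strictly feasible at $\bx$, and
hence feasible at $\bx_\ell$ for large $\ell$. Thus
$\limsup_\ell J(\bx_\ell,\bz^\star(\bx_\ell))\leq J(\bx,\bz_\tau)$, and the
sequence $\bz^\star(\bx_\ell)$ is bounded. Each of its cluster points is
feasible at $\bx$ and, on letting $\tau\to0$, optimal there. Uniqueness gives
$\bz^\star(\bx_\ell)\to\bz^\star(\bx)$.

Finally, suppose a closed-loop solution $\bx:[0,T]\to\mathcal{E}$ has
$\bx(0)\in\Cc$ and $\bx(T)\notin\Cc$. Since $\alpha$ is locally Lipschitz and
$\alpha(0)=0$, compactness gives $c\geq0$ with
$2\|\bOmega(\bx(t))\|_2\,|\alpha(\lambda)|\leq c|\lambda|$ for all $t\in[0,T]$
and all eigenvalues $\lambda$ of $\bH(\bx(t))$. Minimize
$e^{-(c+1)t}\,\bv^\top\bH(\bx(t))\bv$ over $t\in[0,T]$ and unit vectors $\bv$.
The minimum is negative, so it is attained at some $t>0$ and at an eigenvector
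$\bv$ with eigenvalue $\lambda<0$. The left derivative in $t$ is nonpositive
there, which together with~\eqref{eq:mod} gives
\[
  (c+1)\lambda\geq\bv^\top\dot\bH\bv
  \geq-2\alpha(\lambda)\,\bv^\top\bOmega\bv\geq c\lambda .
\]
This contradicts $\lambda<0$.
\end{proof}

\begin{remark}
Taking $\mathcal{M}=\mathbb{S}^p$ reduces the number of decay variables from
$p^2$ to $p(p+1)/2$. By Theorem~\ref{thm:main}, the certifiable controls on
$\Cc$ are unchanged, although the optimal cost may rise. The matrix $\bOmega_0$
is only a pointwise certificate and need not be continuous in $\bx$.
\end{remark}

\section{Recovery Constraint}
To steer the state back after a violation, \cite{mod} adds the constraint
$\sym(\bOmega)\succeq\beta\bI$ with $\beta>0$. A further block construction
in~\cite[Prop.~3(a)]{mod} shows that completeness survives. The same conclusion
can be read off from~\eqref{eq:shift}.

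\begin{corollary}\label{cor:recovery}
Let $\bx\in\Cc$, $\bu\in\real^m$, and $\beta>0$. Some $\bOmega$ satisfies
both~\eqref{eq:mod} and $\sym(\bOmega)\succeq\beta\bI$ if and only
if~\eqref{eq:cone} holds. It can then be chosen symmetric positive definite.
\end{corollary}
\begin{proof}
Necessity is part of Theorem~\ref{thm:main}. For sufficiency, take
$s=\beta+\|\bOmega_0\|_2$. Then $\bOmega_s\succeq\beta\bI$, and the right side
of~\eqref{eq:shift} is positive semidefinite.
\end{proof}

\section{Singularity Avoidance}
The two-link arm of~\cite{mod} has $p=2$, $\alpha(\lambda)=\lambda$, and
$\lambda_1+\lambda_2>0$. Turning the whole arm about its base at rate $\nu$
rotates the eigenvectors of $\bH$ at that rate and leaves the eigenvalues fixed.
For a positively oriented eigenbasis, put
$\mathbf{S}\triangleq\bv_1\bv_2^\top+\bv_2\bv_1^\top$. Then
$\dot\bH=\nu(\lambda_1-\lambda_2)\mathbf{S}$, and on $\Cc$
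formula~\eqref{eq:omega} reads
\[
  \bOmega_0=\nu\,\frac{\lambda_2-\lambda_1}{\lambda_1+\lambda_2}\,\mathbf{S},
  \qquad\|\bOmega_0\|_F\leq\sqrt2\,|\nu| .
\]
The symmetric multiplier $\bOmega_0+\frac12\bI$ therefore certifies this motion
throughout $\Cc$. Its distance from the nominal value $\frac12\bI$ is at most
$\sqrt2|\nu|$, which is the distance for the skew correction used in~\cite{mod}.
Under the recovery constraint, the shift $s=\beta+|\nu|$ suffices, so the
certificate still stays bounded up to the boundary.

\section{Conclusion}
Soundness and completeness of MOD follow from two facts. The decay term vanishes
on the kernel of the barrier, and every other spectral component of $\dot\bH$
can be cancelled by one division. The resulting multiplier is symmetric, and
adding a multiple of the identity supplies the certificates needed for strict
feasibility and recovery. How symmetric and general multipliers compare in
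closed-loop tracking remains to be studied.

\end{document}
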